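# Two Relaxations of the Adaptive Lasso: When They Agree and How Far Apart They Can Be

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxed adaptive lasso is defined by solving the adaptive lasso again on its active set with a smaller penalty. It is computed by blending the adaptive lasso with its least squares refit. We ask what this substitution costs. With least squares weights, the two estimators agree for every response if the inverse Gram matrix is diagonally dominant with constant 1/2, and this constant is sharp. For arbitrary designs and weights independent of the noise, the comparison is asymmetric. The optimally tuned blend never has a risk smaller than that of the defined estimator by more than a factor $2+\frac12\log p$, and the order $\log p$ is attained. In contrast, the defined estimator can converge at rate $1/n$ while every blend has loss of order at least $p/n$. With least squares weights from the same sample, a gap of order $p$ occurs in both directions.

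**Keywords:** relaxed lasso; adaptive lasso; least squares refitting; prediction risk; degrees of freedom

## 1. Introduction

The penalty that selects variables in a sparse regression also shrinks their coefficients. Many procedures therefore add a second stage that removes part of the shrinkage.

Tibshirani [1] introduced the lasso, and Zou [2] reduced its bias with data-dependent weights. Meinshausen [3] proposed the relaxed lasso, which solves the lasso again on the selected variables with a smaller penalty. Hastie et al. [4] used a simplified version, a convex combination of the lasso and its least squares refit. We call it the *blend*; it is the version implemented in glmnet [5]. Zhang et al. [6] combined relaxation with adaptive weights and stated an $O_p(n^{-1})$ rate for independent predictors. Their Definition 1 follows Meinshausen, while their recommended Algorithm 2 returns the blend. This raises the question of whether the accuracy of one estimator says anything about the other.

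Meinshausen [3] observed that linear interpolation is exact when refitting changes no sign; see also Liu [7]. Efron et al. [8] and Hastie et al. [9] gave conditions for monotone lasso paths, which exclude sign changes. For the adaptive lasso, these conditions apply to the reweighted design. Least squares weights can be arbitrarily unequal, so the conditions hold for every response only if the design is orthogonal. Belloni and Chernozhukov [10] and Chzhen et al. [11] bounded the errors of refitted lasso estimators. Zhang, Wainwright and Jordan [12] and Pathak and Ma [13] used block designs to defeat the lasso at every penalty, a device that we also use. To our knowledge, the optimally tuned errors of the two relaxations have not been compared theoretically.

In this paper, we give a sharp dominance condition under which the algorithm is exact. We then prove a risk inequality that needs no sparsity, eigenvalue or signal strength condition. Three constructions show that its order is optimal, that it has no useful converse, and that it fails for weights computed from the same sample.

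Section 2 defines the estimators and states the results. Section 3 concludes. The proofs are in Appendices A–G.

## 2. The Two Relaxations and Their Comparison

### 2.1. Definition

Consider the model
$$Y=\mu+\varepsilon,\qquad \mu=X\beta,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X$ is a fixed $n\times p$ matrix and $p\ge2$. For positive weights $w_j$, the adaptive lasso is
$$\hat\beta^{A}=\arg\min_b\ \tfrac12\|Y-Xb\|^2+\lambda\sum_j w_j|b_j|. \tag{1}$$
The *least squares weights* are $w_j=|z_j|^{-\gamma}$, where $z=(X^TX)^{-1}X^TY$ and $\gamma\ge0$. The case $\gamma=0$ is the ordinary lasso.

**Assumption 1.** *Either $X$ has full column rank, or the columns $X_j/w_j$ are in general position.*

We assume this throughout. The solution of (1) is then unique for $\lambda>0$, and its active columns are linearly independent [14]. We allow $\lambda=0$ only in the full rank case. Let $S$ be the active set, $s_j=\operatorname{sgn}\hat\beta^A_j$, and let $\hat\beta^0$ be the least squares estimator on $S$.

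**Definition 1.** *For $\phi\in[0,1]$, Meinshausen's relaxation and the blend are*
$$\hat\beta^{M}=\arg\min_{\operatorname{supp}b\subseteq S}\ \tfrac12\|Y-Xb\|^2+\phi\lambda\sum_{j\in S}w_j|b_j|,\qquad \hat\beta^{B}=\phi\hat\beta^A+(1-\phi)\hat\beta^0 .$$

Up to the scaling of $\lambda$, these are Equations (5) and (7) of [6]. They coincide at $\phi=0$ and $\phi=1$. Define the loss, the oracle loss and the optimal risk by
$$L_M(\lambda,\phi)=\frac{\|X\hat\beta^M-\mu\|^2}{n},\qquad L_M^*=\inf_{\lambda,\phi}L_M(\lambda,\phi),\qquad R_M^*=\inf_{\lambda,\phi}E\,L_M(\lambda,\phi),$$
and define $L_B$, $L_B^*$, $R_B^*$ in the same way. A lower bound on an oracle loss applies to every tuning rule, including cross-validation.

### 2.2. Exactness of the Algorithm

We begin with the sign criterion behind the algorithm in [3].

**Lemma 1.** *Let $\lambda>0$. The blend satisfies*
$$X_j^T(Y-X\hat\beta^B)=\phi\lambda w_js_j,\qquad j\in S. \tag{2}$$
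*Moreover, $\hat\beta^B=\hat\beta^M$ for all $\phi$ if and only if $s_j\hat\beta^0_j\ge0$ for all $j\in S$.*

Least squares weights are tied to the response, and this prevents sign changes on a whole neighborhood of the orthogonal designs with equal column lengths.

**Theorem 1.** *Suppose that $\Theta=(X^TX)^{-1}$ exists and satisfies*
$$\max_j\sum_{l\ne j}|\Theta_{jl}|\le\tfrac12\min_j\Theta_{jj}. \tag{3}$$
*With least squares weights, $\hat\beta^B=\hat\beta^M$ for all $Y,\lambda,\phi$ and $\gamma$. The statement is false if $1/2$ is replaced by any larger constant, even for columns of equal length.*

### 2.3. Risk Bounds and Asymptotic Results

The next lemma is a version of the selection bias bound of Russo and Zou [15].

**Lemma 2.** *Let $\varepsilon\sim N(0,I_n)$, and let $T=T(\varepsilon)$ take finitely many values and have entropy $H$. For any nonrandom vectors $v_t$,*
$$E\langle v_T,\varepsilon\rangle\le\big(2H\,E\|v_T\|^2\big)^{1/2}.$$

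A blend can be much better than both of its endpoints only if their errors point in nearly opposite directions. Lemma 2 and the degrees of freedom formula for the lasso limit this cancellation.

**Theorem 2.** *Let the weights be nonrandom or independent of $\varepsilon$. For every design, every $\mu\in\mathbb R^n$, and all nonrandom $\lambda$ and $\phi$,*
$$\phi^2E L_M(\lambda,1)+(1-\phi)^2E L_M(\lambda,0)\le\big(1+\tfrac14\log p\big)E L_B(\lambda,\phi). \tag{4}$$
*Consequently,*
$$R_M^*\le\big(2+\tfrac12\log p\big)R_B^*. \tag{5}$$

Theorem 2 allows $p>n$. It covers the ordinary relaxed lasso and weights from an independent pilot sample.

In the remaining theorems, a *sequence of models* has $p\to\infty$, any $n\ge p+2$, and full rank designs whose columns have length $\sqrt n$. The positive constants $c,C$ depend at most on $\gamma$.

**Theorem 3.** *For unit weights, there is a sequence of models with two nonzero coefficients such that*
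$$R_B^*\le C\sigma^2/n,\qquad P\big(L_M^*\ge c\sigma^2\log p/n\big)\to1 .$$

Thus the worst-case ratio $R_M^*/R_B^*$ has exact order $\log p$. The gap in the other direction is much larger.

**Theorem 4.** *For least squares weights with any fixed $\gamma\ge0$, there is a sequence of models with two nonzero coefficients such that*
$$L_M^*=O_p(\sigma^2/n),\qquad P\big(L_B^*\ge c\sigma^2p/n\big)\to1 .$$
*For $\gamma=0$, also $R_M^*\le C\sigma^2/n$.*

Both families contain full least squares, whose risk is $\sigma^2p/n$, so the lower bound has the largest possible order. When $n=p+2$, the defined estimator has the parametric rate while the blend is inconsistent under every tuning rule.

**Theorem 5.** *Use least squares weights with a fixed $\gamma>0$. There are two sequences of models, both satisfying $P(L_M^*\ge c\sigma^2p/n)\to1$, such that:*

*(a) in the first, $P(L_B^*\le C\sigma^2/n)\ge0.9$;*

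*(b) in the second, $R_B^*\le C\sigma^2\sqrt p/n$.*

By part (b), (5) can fail by a polynomial factor when the weights depend on the noise. In this construction, the fluctuation of the weights cancels the noise in a positive fraction of all directions.

## 3. Conclusions

The definition and the fast algorithm of the relaxed adaptive lasso give the same estimator under (3). In general they do not. For weights independent of the noise, every bound on the optimal risk of the blend transfers to Meinshausen's relaxation at a logarithmic cost, and this cost is necessary. In the opposite direction a factor of order $p$ can be lost. With least squares weights, either oracle loss can exceed the other by a factor of order $p$.

These separations are worst-case results. Theorems 4 and 5 use nearly collinear designs and large coefficients, and the coefficient vector in Theorem 5 is not sparse. We have not determined the gap for well-conditioned designs or the best constant in (5).

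## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The Karush–Kuhn–Tucker (KKT) conditions give $X_j^T(Y-X\hat\beta^A)=\lambda w_js_j$ and $X_j^T(Y-X\hat\beta^0)=0$ on $S$. Their convex combination is (2). If all $s_j\hat\beta^0_j\ge0$, then all $s_j\hat\beta^B_j\ge0$, and (2) is the KKT condition for $\hat\beta^M$. If some $s_j\hat\beta^0_j<0$, then $\hat\beta_j^B$ has sign $-s_j$ for small $\phi>0$, and (2) violates that condition. □

**Proof of Lemma 2.** Let $\pi_t=P(T=t)>0$. For $x>0$, Jensen's inequality gives
$$\exp\big(xE[\langle v_t,\varepsilon\rangle\mid T=t]\big)\le\pi_t^{-1}\exp\big(x^2\|v_t\|^2/2\big).$$
Optimizing over $x$ bounds the conditional mean by $\|v_t\|\sqrt{2\log(1/\pi_t)}$. Average over $t$ and apply the Cauchy–Schwarz inequality. □

## Appendix B. Proof of Theorem 1

**Proof.** The case $\lambda=0$ is trivial. Multiplying $X$ by a constant only reparametrizes $\lambda$, so assume $\min_j\Theta_{jj}=1$. Put
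$$r=X^T(Y-X\hat\beta^A),\quad r^0=X^T(Y-X\hat\beta^0),\quad h=r-r^0,\quad R=\|r\|_\infty,\quad Q=\|r^0\|_\infty .$$
Then $z=\hat\beta^A+\Theta r=\hat\beta^0+\Theta r^0$. The vector $\Theta h=\hat\beta^0-\hat\beta^A$ vanishes off $S$, so (3) gives $|h_l|\le\|h\|_\infty/2$ for $l\notin S$. Since $h=r$ on $S$,
$$\|h\|_\infty\le R,\qquad |h_l|\le R/2\quad(l\notin S).$$

Suppose that $s_j\hat\beta_j^0<0$ for some $j\in S$. Then $0>s_j(\Theta h)_j\ge|r_j|-R/2$, so $|r_j|<R/2$.

Choose $k$ with $|r_k|=R$. Since $r_k\hat\beta^A_k\ge0$, condition (3) gives $|z_k|\ge R/2$. Also $\lambda w_k\ge R>|r_j|=\lambda w_j$, and hence $|z_j|>|z_k|\ge R/2$. On the other hand,
$$s_jz_j=|\hat\beta^A_j|+s_j(\Theta r)_j>-R/2 .$$
Therefore $s_jz_j=|z_j|$. Using $r^0_j=0$, we obtain
$$R/2<|z_j|<s_j(z_j-\hat\beta^0_j)=s_j(\Theta r^0)_j\le Q/2 .$$

In particular, $Q>R$. Choose $l\notin S$ with $|r^0_l|=Q$. Then $|z_l|=|(\Theta r^0)_l|\ge Q/2>|z_j|$, so $|r_l|\le\lambda w_l\le\lambda w_j<R/2$. This gives $Q\le|r_l|+|h_l|<R$, a contradiction. Lemma 1 now proves the first statement.

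For sharpness, let $1/2<m<\nu<1$. Let $\Theta$ have unit diagonal and off-diagonal entries $-\nu/(p-1)$, where $p$ is so large that $\nu(p-2)/(p-1)>1/2$. This matrix is positive definite, and its inverse has constant diagonal. Choose $\gamma$ with $\rho=(2m)^{-\gamma}<\nu-m$. Take $Y=Xz$ with $z=(-m,\frac12,\dots,\frac12)^T$, and take $\lambda=2^{-\gamma}$.

Then $\lambda w=(\rho,1,\dots,1)^T$. The vector $z-\lambda\Theta w$ has first entry $\nu-m-\rho>0$, and its other entries equal $\nu(p-2+\rho)/(p-1)-\frac12>0$. It therefore satisfies the KKT conditions of (1). Its refit is $z$, whose first entry is negative, so Lemma 1 applies. □

## Appendix C. Proof of Theorem 2

**Proof.** Take $\sigma=1$. It suffices to prove (4) conditionally on the weights. Let $P$ be the projection onto the span of $X_S$, and put
$$m=(I-P)\mu,\qquad a=X\hat\beta^A-\mu,\qquad b=X\hat\beta^0-\mu=P\varepsilon-m .$$
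Since $(I-P)a=-m$,
$$\langle a,b\rangle=\|m\|^2+\langle a,\varepsilon\rangle+\langle m,\varepsilon\rangle. \tag{A1}$$
The degrees of freedom formula [16] states that $E\langle a,\varepsilon\rangle=E\operatorname{rank}X_S$ for the lasso with any design and any mean. We apply it to the columns $X_j/w_j$ and obtain $E\langle a,\varepsilon\rangle=k$, where $k=E|S|$.

Put $M=E\|m\|^2$ and $\ell=\log(2ep)>2$. We claim that
$$-E\langle m,\varepsilon\rangle\le\sqrt{2k\ell M}\le k+\ell M/2. \tag{A2}$$
By subadditivity and concavity of entropy, the entropy of $S$ satisfies $H\le k\log(ep/k)$. If $k\ge1/2$, then $H\le k\ell$. Since $m$ is a function of $S$, Lemma 2 gives (A2).

If $k<1/2$, then $H\le\ell/2$ and $P(S\ne\emptyset)\le k$. Hence $M\ge\|\mu\|^2/2$ and $E\|P\mu\|^2\le k\|\mu\|^2\le2kM$. Because $-E\langle m,\varepsilon\rangle=E\langle P\mu,\varepsilon\rangle$, Lemma 2 again gives (A2).

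Let $B=E\|\phi a+(1-\phi)b\|^2$. We have $M\le B$, because $(I-P)(\phi a+(1-\phi)b)=-m$. By (A1) and (A2), $E\langle a,b\rangle\ge-(\ell/2-1)B$. Thus
$$\phi^2E\|a\|^2+(1-\phi)^2E\|b\|^2=B-2\phi(1-\phi)E\langle a,b\rangle\le\Big(\frac12+\frac\ell4\Big)B\le\Big(1+\frac{\log p}4\Big)B .$$
This is (4). Since $\phi^2+(1-\phi)^2\ge1/2$, (5) follows. □

## Appendix D. Proof of Theorem 3

**Conventions for Appendices D–G.** By rescaling, take $\sigma=1$ and columns of unit length. A fit $F$ has loss $\|F-\mu\|^2/n$, and every fit considered satisfies $\|F\|\le\|Y\|$. The vectors named $e_i,f_j,f_{ij},d_j,o_k$ are orthonormal, and we discard the coordinates outside their span. Write $\varepsilon_i=e_i^T\varepsilon$, $\xi_j=f_j^T\varepsilon$ and $\xi_{ij}=f_{ij}^T\varepsilon$. A bar denotes an average. Each design contains *decoy* columns $d_1,\dots,d_N$, and $N$ is sufficiently large.

**Proof.** *Step 1: the model.* Put $\theta=\sqrt{2\log N}$, $\delta=1/20$ and $\alpha=\sqrt{1-\delta^2}$. Let
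$$u_1=e_1,\qquad u_2=e_2,\qquad u_3=(2e_1+2e_2+e_3)/3,$$
as in the example of Zhao and Yu [17]. Let $K\ge5$ be an absolute constant chosen in Step 4. Put $D=9K+7$, $\eta=1/(8D)$ and
$$\mu=\theta(6Ku_1+6Ku_2-u_3).$$
Besides the decoys, the design has three clusters and one pair:
$$X_{ij}=\alpha u_i+\delta f_{ij}\quad(i\le3,\ j\le N),\qquad X_\pm=\eta\mu/\|\mu\|\pm\sqrt{1-\eta^2}\,e_4 .$$
These $p=4N+2$ columns are independent, and $\mu$ is a multiple of $X_++X_-$.

For a standard normal $\xi$, define $\tau$ by $NE(\xi-\tau)_+=2D^2\theta$. Then $\tau/\theta\to1$. Integration by parts gives $\tau E(\xi-\tau)_+^2\le E\xi(\xi-\tau)_+^2=2E(\xi-\tau)_+$, so
$$NE(\xi-\tau)_+^2\le4D^2\theta/\tau=O(1). \tag{A3}$$

Let $\mathcal E$ be the event that all noise coordinates are at most $3\theta$ in absolute value and $\sum_j(\xi_{ij}-\tau)_+>D^2\theta$ for each $i$. Independent nonnegative variables $W_j$ satisfy [18]
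$$P\Big(\sum W_j\le\sum EW_j-x\Big)\le\exp\Big(-x^2\Big/2\sum EW_j^2\Big).$$
With (A3) and the Gaussian tail bound, this gives $P(\mathcal E^c)=O(N^{-8})$.

*Step 2: the first stage.* Work on $\mathcal E$ with $\lambda\ge\theta/2$. Let $b$ be the lasso solution using only the clusters, with fit $F$. Put $\varepsilon_0=\sum_{i\le3}\varepsilon_ie_i$, so that $\|\mu+\varepsilon_0\|\le D\theta$, and define
$$B_i=\sum_jb_{ij},\qquad \rho=\mu+\varepsilon_0-\alpha\sum_iB_iu_i,\qquad g_i=\alpha u_i^T\rho .$$
The KKT conditions read
$$g_i+\delta(\xi_{ij}-\delta b_{ij})\in\lambda\,\partial|b_{ij}|. \tag{A4}$$
If $b_{ij}\neq0$, then $\operatorname{sgn}(b_{ij})g_i\ge\lambda-3\delta\theta\ge0.35\theta$. Hence the nonzero coefficients of a cluster share a sign. Moreover,
$$\|F\|^2+\lambda\|b\|_1=\langle Y,F\rangle\le D\theta\|F\|+\tfrac\lambda2\|b\|_1 .$$
It follows that $\|F\|\le D\theta$ and $\|b\|_1\le D^2\theta$. If cluster $i$ has no negative coefficient, then (A4) gives, with $\tau_i=(\lambda-g_i)/\delta$,
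$$\delta b_{ij}=(\xi_{ij}-\tau_i)_+,\qquad \tau_i>\tau. \tag{A5}$$
The inequality follows from $\delta B_i\le D^2\theta$ and the definition of $\mathcal E$.

Finally, $|X_\pm^T(Y-F)|\le\theta/4+|\varepsilon_4|$. Whenever this bound is less than $\lambda$, the full lasso omits the pair and agrees with $b$ on the clusters.

*Step 3: Meinshausen's relaxation.* With probability tending to one, $\mathcal E$ holds, $\|\varepsilon_0\|+|\varepsilon_4|\le\sqrt\theta$, and some decoy has $|d_j^T\varepsilon|\ge3\theta/4$. If $\lambda<\theta/2$, that decoy gives $\|X\hat\beta^M-\mu\|\ge\theta/4$ for every $\phi$.

Let $\lambda\ge\theta/2$, so that the pair is omitted. Suppose $B_3<0$. For $i=1,2$ we then have $e_i^T\rho>0$. Indeed, this follows from $g_i>0$ if $B_i>0$, and from the definition of $\rho$ if $B_i\le0$. Also $e_3^T\rho\ge-\theta/3-\sqrt\theta$. Hence $g_3\ge-\theta/9-\sqrt\theta$, which contradicts $g_3\le-0.35\theta$.

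Thus (A5) applies to cluster 3, and each of its selected columns satisfies $X_{3j}^T\varepsilon\ge\delta\tau-\sqrt\theta\ge\delta\theta/2$. There are two cases.

- If $\hat\beta^M$ has no negative coefficient in cluster 3, then $e_3^T(X\hat\beta^M-\mu)\ge\theta/3$.
- If $\hat\beta^M_{3j}<0$, then $X_{3j}^T(Y-X\hat\beta^M)=-\phi\lambda\le0$, so $X_{3j}^T(X\hat\beta^M-\mu)\ge\delta\theta/2$.

In all cases $nL_M(\lambda,\phi)\ge\delta^2\theta^2/4$.

*Step 4: the blend.* Take $\lambda=\alpha K\theta$ and $\phi=\delta\tau/\lambda$. On $\mathcal E$, the pair and the decoys are omitted. Averaging (A4) over $j$ gives $|g_i|\le\lambda+\theta$. Together with Step 2, this yields a vector $x$ with $\|x\|_\infty\le\theta$ and $g_i+x_i\in\lambda\partial|B_i|$.

Let $U=(u_1,u_2,u_3)$ and $B^\circ=(3K,3K,3K-1)^T\theta/\alpha$. Since $U^TU(3,3,-3)^T=\mathbf 1$, we have $\alpha U^T(\mu-\alpha UB^\circ)=\lambda\mathbf 1$. Monotonicity of the subdifferential gives
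$$\alpha^2\|U(B-B^\circ)\|^2\le(\alpha U^T\varepsilon_0+x)^T(B-B^\circ).$$
Thus $\|B-B^\circ\|\le C_0\theta$, with $C_0$ independent of $K$. Fix $K$ so large that this forces $B_i\ge\theta$ for all $i$. Then (A5) holds for all three clusters.

Let $P$ project onto the span of $X_S$, and put $W=\sum_{i,j}(\xi_{ij}-\tau)_+^2$. Write $\mu=\alpha\sum_ic_iu_i$, where $|c_i|\le7K\theta$. Approximating $\mu$ by $\sum_{i,j}(c_i/B_i)b_{ij}X_{ij}$ and using (A5) gives $\|(I-P)\mu\|^2\le49K^2W$. By (2) and $\phi\lambda=\delta\tau$,
$$X\hat\beta^B=P\Big(\mu+\varepsilon_0+\sum_{(i,j)\in S}(\xi_{ij}-\tau)f_{ij}\Big).$$
Since $\xi_{ij}>\tau$ on $S$, we obtain $nL_B\le\|\varepsilon_0\|^2+(49K^2+1)W$ on $\mathcal E$. This has bounded expectation by (A3). Finally, $E(nL_B)^2=O(N^2)$, so $\mathcal E^c$ contributes $o(1)$ by the Cauchy–Schwarz inequality. □

## Appendix E. A Design Extension That Controls the Weights

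Let $\gamma>0$. Consider a *base model* with independent unit columns $X_1,\dots,X_{p_0}$, where $2N\le p_0\le2N+3$, in a space of dimension $p_0+1$. Denote its mean by $\mu^\circ$ and its least squares estimator by $z^\circ$. Assume that $N$ of the columns are decoys, orthogonal to $\mu^\circ$ and to the other base columns. Fix $0\le\nu\le N^{1/4}$ and $Z_0\ge N^{11}$.

Put $m=2p_0$ and $\zeta=1/N$. Take new orthonormal vectors $o_1,\dots,o_m$, and set
$$o=\sqrt m\,\bar o,\qquad \omega=\frac{2\sqrt{1-\zeta^2}}{m\zeta Z_0},\qquad h_k=c_1(o_k-\bar o)+\omega o,$$
where $c_1=1+o(1)$ makes $\|h_k\|=1$. Add two near copies of each base column,
$$W_k=\sqrt{1-\zeta^2}\,X_{\lceil k/2\rceil}+\zeta h_k,\qquad k\le m,$$
and let $\mu=\mu^\circ+\nu o$. The $h_k$ are independent. Hence the $3p_0$ columns are independent and their span contains $\mu$. For $\nu=0$, the nonzero coefficients are those of the base model.

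Put $\xi_0=o^T\varepsilon$ and $Z=Z_0(\nu+\xi_0)$. Let $\mathcal G$ be the event that $\|\varepsilon\|_\infty\le\sqrt N$ and $\|\varepsilon\|\le4\sqrt N$. Its complement has exponentially small probability. We multiply all weights by $|Z|^\gamma$ and rescale $\lambda$ accordingly, which leaves the oracle losses unchanged.

**Lemma A1.** *Suppose that $\mathcal G$ holds and $\|z^\circ\|_\infty+N^{3/2}\le|Z|/N$. The weights of the base columns are*
$$w_j=\Big(1-\frac{z_j^\circ+O(N^{3/2})}{Z}\Big)^{-\gamma}. \tag{A6}$$

*(i) For $\lambda\ge1/2$, no near copy is selected, and both fits are those of the base design with weights (A6).*

*(ii) Outside a further event of probability $o(1)$, both fits satisfy $\|F-\mu\|^2\ge cN$ for all $\lambda<1/2$ and all $\phi$.*

**Proof.** The least squares coefficients $z'_k$ of the near copies satisfy $\zeta\sum_kz_k'h_k=y'$, where $y'$ is the projection of $Y$ onto the span of the $o_k$. Solving gives
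$$z_k'=\frac{Z}{2\sqrt{1-\zeta^2}}+O(N^{3/2}),\qquad z_j=z^\circ_j-\sqrt{1-\zeta^2}\,(z'_{2j-1}+z'_{2j}).$$
This proves (A6). The base weights are therefore $1+o(1)$, and the near copies have weights $2^\gamma+o(1)$.

At the solution of the base problem, the residual correlation of a near copy of $X_j$ is at most $\lambda w_j+\zeta\|y'\|=\lambda w_j+o(1)$ in absolute value. For $\lambda\ge1/2$ this is below its penalty, which proves (i).

For (ii), we may assume $\|F-\mu\|^2\le N$, so that $\zeta\|Y-F\|=o(1)$. With probability tending to one, at least $cN$ decoys satisfy $|d_j^T\varepsilon|\ge2^\gamma+2$. For each of them, the KKT condition for $d_j$ forces $d_j$ or one of its near copies into $S$. Under either relaxation, that selected column has residual correlation at most $2^\gamma$ in absolute value. Hence $|d_j^T(Y-F)|\le2^\gamma+o(1)$, and $|d_j^T(F-\mu)|\ge1$. □

For $\gamma=0$ we use the base model without extension. Conclusion (ii) holds by the same argument.

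## Appendix F. Proof of Theorem 4

**Proof.** *Step 1: the model.* Put $\eta=N^{-4}$, $\delta=N^{-6}$, $H=N^{10}$ and $a=\sqrt{(1-\eta^2-\delta^2)/2}$. The base columns are $e_1$, $e_2$, the decoys, and
$$C_j=a(e_1+e_2)+\eta e_3+\delta f_j,\qquad j\le N.$$
Let $\mu^\circ=H(e_1+e_2)$. If $\gamma>0$, extend the model with $\nu=0$ and $Z_0=N^{100}$.

Work on $\mathcal G$ and, if $\gamma>0$, on $\{|\xi_0|\ge1/N\}$. A vector $v$ in the span of the base columns has coefficients $O(\sqrt N\|v\|/\delta)$, so $\|z^\circ\|_\infty=O(H)$. By (A6), $|w_j-1|\le N^{-80}$ for every base column. By Lemma A1, it suffices to study the base design with $\lambda\ge1/2$.

Write $x_1,x_2$ for the coefficients of $e_1,e_2$, and $v_1,v_2$ for their weights. Write $b_j,w_j$ for the coefficient and weight of $C_j$, and put $B=\sum_jb_j$. Any fit $F$, with error $h=F-\mu$, satisfies
$$\eta|x_i-H|=|\eta e_i^Th-ae_3^Th|\le\|h\|,\qquad i=1,2. \tag{A7}$$
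In particular, a fit that omits $e_1$ or $e_2$ has $\|h\|\ge N^6$.

*Step 2: Meinshausen's relaxation.* Take $\lambda=N$ and $\phi\lambda=\eta$. No decoy is selected. Comparing the objective (1) at $\hat\beta^A$ and at $\beta$ gives $\|X\hat\beta^A-\mu\|=O(N^{11/2})$. Hence $e_1$ and $e_2$ are selected, and $\beta$ is feasible in the second stage.

Let $\varepsilon_0=\sum_{i\le3}\varepsilon_ie_i$. The KKT conditions for $\hat\beta^M$ imply
$$\|h\|^2\le\varepsilon^Th+2\eta\sum_{i\le2}|x_i-H|-\frac\eta2\|b\|_1 .$$
Here $\varepsilon^Th\le\|\varepsilon_0\|\|h\|+\delta\sqrt N\|b\|_1$, and $\delta\sqrt N\le\eta/2$. By (A7), $\|h\|\le\|\varepsilon_0\|+4$. Thus $nL_M^*=O_p(1)$. For $\gamma=0$, the tuning is nonrandom and $\mathcal G^c$ contributes $o(1)$ to $E\|h\|^2$, so $nR_M^*=O(1)$.

*Step 3: the blend.* By (A7), we may assume that $e_1$ and $e_2$ are selected. Let $x_i,b_j$ now denote the first-stage coefficients, and let $\rho$ be the first-stage residual.

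If $x_1<0$, then $aB=e_1^TY-x_1+\lambda v_1>0$, so some $b_j>0$. But then $C_j^T\rho\le a\lambda(v_2-v_1)+o(1)<\lambda w_j$, a contradiction. Hence $x_1>0$, and likewise $x_2>0$. The KKT conditions become
$$a\lambda(v_1+v_2)+\eta\varepsilon_3+\delta\xi_j-\eta^2B-\delta^2b_j\le\lambda w_j, \tag{A8}$$
with equality if $b_j>0$.

Since $2a\to\sqrt2$, (A8) implies $\eta^2B+\delta^2b_j\ge\lambda/3$. Averaging gives $B\ge\lambda N^8/4$, so the largest coefficient satisfies $b_k\ge\lambda N^7/4$. Subtracting the equality for $k$ from (A8) gives
$$b_k-b_j\le2N^{13/2}+2\lambda N^{-68}<b_k .$$
Thus every $C_j$ is selected with a positive sign. Also $\lambda v_1=e_1^T\rho\le e_1^TY$, so $\lambda\le2H$.

By (2), the blend $F$ satisfies $C_j^T(Y-F)=\phi\lambda w_j$ for all $j$. Therefore $f_j^TF=\xi_j+c'+O(N^{-64})$, where $c'$ does not depend on $j$. Since $f_j^T\mu=0$,
$$\|F-\mu\|\ge\Big(\sum_{j=1}^N(\xi_j-\bar\xi)^2\Big)^{1/2}-o(1),$$
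uniformly in $\lambda$ and $\phi$. The sum is a $\chi^2_{N-1}$ variable and $p\asymp N$, which completes the proof. □

## Appendix G. Proof of Theorem 5

**Proof.** *Step 1: the model.* Put $\delta=N^{-6}$, $\alpha=\sqrt{1-\delta^2}$ and $\eta=1/N$. Besides the decoys, the base design has two orthogonal blocks.

- Block I has columns $C_j=\alpha e_4+\delta f_j$ for $j\le N$, each with coefficient $N^8$.
- Block II has columns $\sqrt{1-\eta}\,e_1\pm\sqrt\eta\,e_2$ and $\sqrt{1-\eta^2}\,e_1+\eta e_3$, and mean $N^3e_1-Ne_3$. We index its coefficients and weights by $+,-,0$.

Extend the model with $Z_0=N^{12}/\nu$. Take $\nu=3$ for part (a) and $\nu=N^{1/4}$ for part (b). Put
$$\kappa=1+\xi_0/\nu,\qquad Z=\kappa N^{12},\qquad t_*=\delta^2Z/\gamma=\kappa/\gamma .$$
Work on $\mathcal G\cap\{|\kappa|\ge N^{-1/4}\}$, whose probability tends to one.

*Step 2: Block I.* Its Gram matrix $G=\alpha^2\mathbf 1\mathbf 1^T+\delta^2I$ satisfies
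$$G^{-1}v=\frac{v-\bar v\mathbf 1}{\delta^2}+\frac{\bar v\,\mathbf 1}{\alpha^2N+\delta^2}.$$
Hence $z_j^\circ=N^8+(\xi_j-\bar\xi)/\delta+O(1)$ in Block I. All other entries of $z^\circ$ are $O(N^3)$. Lemma A1 therefore applies, and the weights in Block II are $1+O(N^{-8})$. In Block I, a Taylor expansion of (A6) gives
$$w_j-\bar w=\delta\big[(\xi_j-\bar\xi)/t_*+O(N^{-3/2})\big].$$

Let $b(t)=z^\circ-tG^{-1}w$, with all vectors restricted to Block I. This is the solution of the KKT equations at penalty $t$ with all signs positive. We have $b(t)-N^8\mathbf 1=G^{-1}v$, where $v_j=\alpha\varepsilon_4+\delta\xi_j-tw_j$, and
$$(v_j-\bar v)/\delta=(1-t/t_*)(\xi_j-\bar\xi)+O(tN^{-3/2}),\qquad |\bar v|\le|\varepsilon_4|+1+2t. \tag{A9}$$
The squared error of $b(t)$ in Block I is
$$\sum_j\frac{(v_j-\bar v)^2}{\delta^2}+\frac{N\bar v^2}{\alpha^2N+\delta^2}. \tag{A10}$$

*Step 3: Meinshausen's relaxation.* By Lemma A1, assume $\lambda\ge1/2$. Put $t=\phi\lambda$, and suppose that the fit $F=X\hat\beta^M$ satisfies $\|F-\mu\|^2\le N$.

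In Block II, the coordinates along $e_3$, $e_1$ and $e_2$ give, respectively,
$$b_0<0,\qquad b_++b_-\ge N^3/2,\qquad |b_+-b_-|\le N .$$
Thus $b_\pm>0$. For $\rho=Y-F$, the KKT equations yield $e_1^T\rho\ge0$ and $\eta e_3^T\rho\le-tw_0$. Since $|e_3^T\rho|\le2\sqrt N$, we obtain $t\le4/\sqrt N$. In particular, $t/t_*=o(1)$.

In Block I, the coordinate along $f_j$ gives $\delta b_j\ge N^2-\sqrt N>0$. The coefficients therefore equal $b(t)$. By (A9) and (A10), the squared error is at least $(1-o(1))\sum_j(\xi_j-\bar\xi)^2-o(1)$, uniformly in $\lambda$ and $\phi$. This proves $P(nL_M^*\ge cN)\to1$ for both values of $\nu$.

*Step 4: the blend.* Suppose in addition that $|\xi_0|\le2\nu/3$, so that $1/3\le\kappa\le5/3$. Let $4N\le\lambda\le4\cdot6^\gamma N$. No decoy or near copy is selected. By (A9), $b_j(\lambda)=N^8+O(N^{15/2})>0$. Hence $b(\lambda)$ is the first-stage solution in Block I, and the blend there is $b(t)$ with $t=\phi\lambda$.

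In Block II, let $r\in\operatorname{span}(e_1,e_2,e_3)$ be the vector whose inner product with each column equals that column's weight. Its coordinates are
$$r_1=\frac{w_++w_-}{2\sqrt{1-\eta}}=1+o(1),\qquad r_2=O(N^{-7}),\qquad r_3=\frac{w_0-\sqrt{1-\eta^2}\,r_1}{\eta}=-\frac12+o(1).$$
The coordinates of $Y-\lambda r$ along $e_1$ and $e_2$ are $N^3(1+o(1))$ and $O(\sqrt N)$. Its coordinate along $e_3$ lies in $[N/2,CN]$. Its three coefficients in Block II are therefore positive, so they form the first-stage solution. The blend in this block is the corresponding part of $Y-tr$.

For $t=O(1)$, adding the errors of both blocks and of the unfitted component $\nu o$ gives
$$nL_B\le C\Big(\nu^2+\sum_{i\le4}\varepsilon_i^2+(1-t/t_*)^2\sum_{j=1}^N\xi_j^2\Big). \tag{A11}$$

For part (a), take $\lambda=4N$ and $t=t_*$. Since $P(|\xi_0|\le2)>0.95$, (A11) gives $nL_B^*\le C$ with probability at least $0.9$.

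For part (b), take the nonrandom penalty $4\cdot2^\gamma N^{1+12\gamma}$ on the original scale of the weights, and take $\phi=(4\gamma2^\gamma N)^{-1}$. After rescaling, $\lambda=4(2/\kappa)^\gamma N$ lies in the required range, and
$$t/t_*=\kappa^{-1-\gamma}=1+O(|\xi_0|/\nu).$$
The variable $\xi_0$ is independent of $\xi_1,\dots,\xi_N$. Hence (A11) contributes $O(\nu^2+N/\nu^2)=O(\sqrt N)$ to $E(nL_B)$. The excluded event has probability $O(e^{-c\sqrt N})$, and the second moment of $nL_B$ is polynomially bounded in $N$. That event therefore contributes $o(1)$. Since $p\asymp N$, the proof is complete. □
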